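\documentclass[aps,pre,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\vec}{\mathbf}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\pd}{p_{\rm data}}

\begin{document}

\title{Masked diffusion as nucleation and growth: optimal local acceptance rules for Markov data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A masked diffusion model that reveals randomly chosen tokens of a Markov chain in many parallel steps $N$ has a path error per token of at best $\Lambda^2/N$, where $\Lambda$ is a thermodynamic length. The analogy with random sequential adsorption suggests letting the selection of a site depend on its surroundings. We determine how much this can gain, for infinitely long sequences, the ideal denoiser, and chains with positive transition probabilities and non-zero correlation length. A rule of range $R$ selects sites independently, with probabilities given by a common, step-dependent function of the state within distance $R$. (i) On reversible data, no mirror-symmetric rule of fixed range improves on the order $1/N$. (ii) Without this symmetry, the minimum error at fixed $R$ is $(432+o(1))\,G(0)/(R^2N^3)$, where $G(0)$ is the mutual information between two tokens summed over their distance. It is attained by alternating nucleation with one-sided growth. (iii) On the Ising chain, the best rule whose selection probability is non-decreasing in the denoiser's confidence, at any range, has an error between $c/N^2$ and $C\ln^2N/N^2$. For the Ising chain the same laws, with other prefactors, govern the excess log-perplexity of the output, in (i) and (ii) among rules that ignore token values.
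\end{abstract}

\maketitle

A masked diffusion model (MDM)~\cite{Austin2021,Sahoo2024,Shi2024} writes a text of $L$ tokens by filling in blanks. In each of $N$ steps it selects some of the masked sites and draws a token for each from its distribution given the visible text. The draws within a step are independent, so the correlations between them are lost. The accumulated loss is the \emph{path error} $B$, the relative entropy between exact and parallel generation histories.

If sites are selected at random, the only freedom is the fraction $p$ revealed by each step. For large $N$ the best choice is a geodesic of a metric $G(p)$~\cite{LZ2025,Wainwright2026}. Baule~\cite{Baule2026} mapped the generation of Markov data onto random sequential adsorption (RSA) and computed this metric, and with it the minimum error
\begin{equation}
\frac BL\simeq\frac{\Lambda^2}{N},\qquad \Lambda=\int_0^1\sqrt{G(p)}\,dp.
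\label{eq:geo}
\end{equation}
That work ends by observing that the mapping survives when the selection probability depends on the nearest revealed tokens, like the acceptance function of interacting RSA~\cite{Evans1993}. It leaves open how far an acceptance function can push the error below Eq.~\eqref{eq:geo}.

Earlier work covers two extremes. If positions can be chosen freely, dilated and bisection orders are very efficient~\cite{Luxembourg2025,Bansal2026}. Wen \emph{et al.}~\cite{Wen2026} proved that, among deterministic rules, $\log_2\log_2L+O(1)$ steps are necessary and sufficient for a fixed total error on the binary chain. Their optimal rule starts from a regular lattice of sites, which a local acceptance function cannot produce. At the other extreme, confidence-based selection~\cite{Nie2025,Wu2025} needs of order $L$ steps on that chain if it is deterministic with ties broken from the left~\cite{Wen2026}, or if its threshold tightens with the number of tokens revealed together~\cite{Fu2025,Wen2026}. On other data it can be better or worse than random selection~\cite{Bansal2026}. To our knowledge, the optimum has not been determined over local rules or over randomised confidence rules.

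In this paper we find the first optimum with its constant, and the second, for the Ising chain, up to logarithms. Three exponents appear. On reversible data, mirror-symmetric rules of fixed range can change only the prefactor of $1/N$. Rules that distinguish left from right reach $N^{-3}$ and no further. Confidence rules of unlimited range reach the exponent two. Each lower bound holds for every rule of its class, and each upper bound is an explicit protocol.

Several ingredients are borrowed. The decomposition of $B$ over steps for adaptive rules is from~\cite{BenHamu2025}, and its reduction to pairs of sites is from~\cite{Baule2026}. Shielding by empty intervals is a standard tool of cooperative adsorption~\cite{Evans1993}. The optimal protocol is a Kolmogorov--Johnson--Mehl--Avrami process~\cite{KJMA}, for which rising nucleation rates under a deadline have been studied in DNA replication~\cite{Yang2008}. Our use of mirror symmetry is related to reflection positivity~\cite{FILS1978} and to symmetry arguments for anonymous networks~\cite{Angluin1980}.

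\section{Path error as a sum over collisions}\label{sec:model}

\subsection{Data and acceptance rules}

The data are a stationary Markov chain on a finite vocabulary, $\pd(\vec x)=\pi_{x_1}T_{x_1x_2}\cdots T_{x_{L-1}x_L}$. We assume throughout that all $T_{uv}>0$ and that the correlation length is non-zero, i.e., that $T$ has a second non-zero eigenvalue. The kernels $K_d(u,v)=(T^d)_{uv}/\pi_v$ then have rank at least two, and for all $d\ge1$
\begin{equation}
\kappa\le K_d\le1/\kappa,\qquad |K_d-1|\le C\theta^d,
\label{eq:K}
\end{equation}
with $0<\kappa,\theta<1$. The letter $C$ denotes constants that depend only on $T$. The Ising chain has tokens $\pm1$ and $K_d(u,v)=1+\lambda^duv$, with $0<\lambda<1$.

Let $S_n$ be the set of sites revealed before step $n=0,\dots,N-1$. An \emph{acceptance rule} selects each masked site $i$ independently, with a probability $q_{n,i}$ determined by the history so far. The last step has $q_{N-1,i}=1$. The selected sites $U_n$ draw their tokens independently from the ideal denoiser $\pd(x_i|\vec x_{S_n})$.

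The rule has \emph{range} $R\ge1$ if
\begin{equation}
q_{n,i}=q_n(z_{i-R},\dots,z_{i+R}),
\end{equation}
where $z_j$ is the token at $j$, a mask, or a symbol for positions outside the sequence. We call the argument the \emph{view} of site $i$. The functions $q_n$ are the same for all $i$ and $L$, and may depend on $n$, $N$ and $T$ in any way. The rule is \emph{mirror symmetric} if reversing the view leaves $q_n$ unchanged, and \emph{blind} if $q_n$ does not distinguish between token values.

Let $\bsig$ list the reveal steps of all sites, and let $W(\bsig|\vec x)$ be the product of the probabilities of all selection decisions along the history $(\vec x,\bsig)$. The exact and parallel samplers have path probabilities
\begin{align}
P&=W(\bsig|\vec x)\,\pd(\vec x),\nonumber\\
Q&=W(\bsig|\vec x)\prod_n\prod_{i\in U_n}\pd(x_i|\vec x_{S_n}),
\end{align}
and $B=\langle\ln(P/Q)\rangle$, averaged over $P$. We write $b$ for the error per token $B/L$ as $L\to\infty$ at fixed $N$. It denotes the lower limit in lower bounds and the upper limit in upper bounds.

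\subsection{Collisions}

A \emph{gap} is a maximal run of masked sites. Two sites $i$ and $i+d$ form a \emph{collision} of width $d$ if they lie in one gap, are selected in the same step, and have no selected site between them. Suppose the gap is bounded by a token $a$ at distance $l$ from $i$ and a token $c$ at distance $r$ from $i+d$. The exact law of the two tokens is then proportional to
\begin{equation}
K_l(a,v)\,\pi_v\;K_d(v,u)\;\pi_u\,K_r(u,c).
\label{eq:pair}
\end{equation}
A missing boundary is placed at infinite distance, with $K_\infty\equiv1$. The mutual information of this law is the \emph{cost} of the collision.

The factor $W$ cancels in $P/Q$. The selections up to step $n$ use only $\vec X_{S_n}$, so given them $\vec X_{U_n}$ has law $\pd(\cdot|\vec X_{S_n})$ under $P$. Expand this law from left to right by the chain rule. By the Markov property, each new token depends on the preceding new tokens only through the last one, and only if that one lies in the same gap. Hence, as in~\cite{Baule2026},
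\begin{equation}
B=\Big\langle\sum_{\text{collisions}}\text{cost}\Big\rangle.
\label{eq:B}
\end{equation}

\paragraph*{Bounds on the cost.}
Let $I(d)$ be the mutual information of two data tokens at distance $d$, so that $G(0)=\sum_{d\ge1}I(d)$~\cite{Baule2026}. Uniformly in the boundary tokens,
\begin{align}
&\iota(d)\le\text{cost}\le C\theta^d\quad\text{for all }l,r,\label{eq:cost1}\\
&\text{cost}\to I(d)\quad\text{as }l,r\to\infty,\label{eq:cost2}
\end{align}
where $\iota(d)>0$ is chosen non-increasing.

For the upper bound, note that Eq.~\eqref{eq:pair} is a product measure reweighted by $K_d$, so the cost is at most $\ln(\max K_d/\min K_d)$. For the lower bound, the cost is a continuous function of the vectors $K_l(a,\cdot)$ and $K_r(\cdot,c)$, whose entries lie in the compact interval $[\kappa,1/\kappa]$. It never vanishes there, since that would force $K_d$ to have rank one. Continuity also gives Eq.~\eqref{eq:cost2}. We use no other property of the cost.

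\section{Empty windows and shielding}\label{sec:windows}

Consider a rule of range $R$. We realise the exact sampler by drawing $\vec X$ from $\pd$, together with independent numbers $\omega_{i,n}$ uniform on $[0,1)$. A masked site \emph{fires} in step $n$ if $\omega_{i,n}<q_{n,i}$, and then shows $X_i$. Its history depends only on variables within distance $RN$. Away from the ends we may therefore work on the infinite line. The ends do not affect $b$, because a site takes part in at most two collisions.

Let $\nu_n$ be the value of $q_n$ on a fully masked view, and put
\begin{equation}
\rho_n=\sum_{t<n}\nu_t,\qquad s_n=\prod_{t<n}(1-\nu_t).
\end{equation}
We say that site $i$ is \emph{marked} in step $n$ if $\omega_{i,n}<\nu_n$. A site with a fully masked view fires exactly when it is marked. Thus $\nu_n$ is the nucleation rate.

\subsection{The two sides of a window}

Take the window of sites $1,\dots,w$ with $w\ge2R$, and call it \emph{empty} while all its sites are masked. In an auxiliary process, keep all sites $i\ge1$ masked even when they fire, and let the sites $i\le0$ follow the rule. Let $\tau$ be the first step in which one of the sites $1,\dots,R$ fires. Define $\tau'$ likewise, keeping all sites $i\le w$ masked and watching the sites $w-R+1,\dots,w$. Both times lie in $\{0,\dots,N-1\}$, and their separate laws do not depend on the position or width of the window.

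No view contains sites from both sides of the window. While the window is empty, the true process therefore agrees with the two auxiliary ones, and the $w-2R$ \emph{middle} sites have fully masked views. So the window is empty before step $n$ exactly when $\tau,\tau'\ge n$ and no middle site has yet been marked.

The two times and the middle marks use disjoint sets of the $\omega$'s. Moreover, $\tau$ depends on the data only through $\vec X_{\le0}$, and $\tau'$ only through $\vec X_{>w}$. The joint law of these two halves has density $K_{w+1}(X_0,X_{w+1})$ relative to the product of their laws. Hence the middle marks are independent of $(\tau,\tau')$, and
\begin{equation}
\P(\tau=n,\tau'=n')\ge\kappa_w\,\P(\tau=n)\,\P(\tau'=n'),
\label{eq:fact}
\end{equation}
where $\kappa_w=\min K_{w+1}\ge\kappa$ tends to one as $w\to\infty$.

We write
\begin{align}
\phi_n&=\P(\tau\ge n)\,\P(\tau'\ge n),\nonumber\\
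h_n&=\P(\tau=n\,|\,\tau\ge n),
\end{align}
and define $h_n'$ from $\tau'$ in the same way. These invasion rates are set to zero when the condition has probability zero. Then $\phi_0=1$, $\phi_N=0$ and $\phi_{n+1}=\phi_n(1-h_n)(1-h_n')$.

For a blind rule $\tau$ and $\tau'$ are independent, and the probability that the window is empty before step $n$ is
\begin{equation}
E_n(w)=\phi_n\,s_n^{\,w-2R},\qquad w\ge2R.
\label{eq:empty}
\end{equation}

\subsection{A speed limit}

Invasion cannot outrun nucleation:
\begin{equation}
h_n,\;h_n'\le R\,\rho_{n+1}.
\label{eq:speed}
\end{equation}
To see this, let $\tau_-$ be defined like $\tau$ for the window shifted $R$ sites to the left. If $\tau_-\ge n$, then in the auxiliary process of $\tau$ all sites $i>-R$ are masked at the start of steps $0,\dots,n$. During those steps the sites $1,\dots,R$ fire only when marked, and their marks are independent of $\tau_-$. Thus $\P(\tau\ge n+1)\ge\P(\tau_-\ge n)(1-R\rho_{n+1})$. Since $\tau_-$ and $\tau$ have the same law, this proves the bound on $h_n$. The proof for $h_n'$ is the same.

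\section{Mirror-symmetric rules}\label{sec:sym}

\paragraph*{Result 1.}
\emph{Let a rule of range $R$ be mirror symmetric. If the chain is reversible, or if the rule is blind, then for every $N$}
\begin{equation}
b\ge\frac{\kappa\,\iota(2R)}{2R}\,\frac1N.
\label{eq:sym}
\end{equation}

Tile the line with windows of width $2R$. If $\tau=\tau'$ for a window, then two of its sites fire in the same step while it is empty, so it contains a collision. For any rule of range $R$, Eq.~\eqref{eq:fact} therefore gives
\begin{equation}
b\ge\frac{\kappa\,\iota(2R)}{2R}\sum_{n=0}^{N-1}\P(\tau=n)\,\P(\tau'=n).
\label{eq:FF}
\end{equation}
Under either hypothesis, reflection shows that $\tau$ and $\tau'$ have the same law. The sum is then at least $1/N$ by the Cauchy--Schwarz inequality, which proves Eq.~\eqref{eq:sym}.

The order $1/N$ is already attained by giving every site an independent uniform reveal step. Two given sites then share a step with probability $1/N$, so $b\le C/N$ by Eq.~\eqref{eq:cost1}.

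\section{Optimal rules as nucleation and growth}\label{sec:opt}

Equation~\eqref{eq:FF} also shows how to do better: in any given step, empty windows should be invaded from one side only.

\paragraph*{Result 2.}
\emph{Let $b^*(R,N)$ be the infimum of $b$ over all rules of range $R$. For fixed $R$ and $N\to\infty$,}
\begin{equation}
b^*(R,N)=\big(432+o(1)\big)\,\frac{G(0)}{R^2N^3}.
\label{eq:main}
\end{equation}
\emph{The upper bound is attained by a blind rule, and remains valid if $R$ grows with $\ln R=o(N)$. For all $R$ and $N$,}
\begin{equation}
b^*(R,N)\ge\frac{\iota(1)}{128\,R^2N^3}.
\label{eq:allRN}
\end{equation}

The order $R^{-2}N^{-3}$ is thus sharp for every subexponential range.

\subsection{The optimal protocol}

We use three kinds of step.
\begin{itemize}
\item \emph{Nucleation:} a site with a fully masked view fires with probability $\nu_n$. No other site fires.
\item \emph{Growth:} a masked site fires exactly when its nearest revealed site on the left is at distance $R$.
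\item \emph{Bisection:} in each gap of length $\ell\le R$, the site number $\lceil\ell/2\rceil$ fires. Every site of such a gap sees both of its ends.
\end{itemize}
All three depend only on the distances to the ends of the gap, so they belong to the class proposed in~\cite{Baule2026}. Growth and bisection select at most one site per gap and cost nothing.

A window of width $w\ge R$ is empty after a growth step exactly when it and the $R$ sites to its left were empty before. Thus $E_{n+1}(w)=E_n(w+R)$, and Eq.~\eqref{eq:empty} gives the Avrami law
\begin{equation}
\phi_{n+1}=\phi_n\,s_n^R\le\phi_n\,e^{-R\rho_n}.
\label{eq:avrami}
\end{equation}

In a nucleation step, a collision of $i$ and $i+d$ requires the window from $i-R$ to $i+d+R$ to be empty and both sites to be marked. This has probability at most $\phi_n\nu_n^2$. Given this event, $m$ further sites on each side are masked with probability $s_n^{2m}\ge1-2m\rho_n$. Let $\bar I_m(d)$ be the supremum of the cost at width $d$ over $l,r>m$. For every $m\ge0$, the step then costs at most $\phi_n\nu_n^2[\sum_d\bar I_m(d)+Cm\rho_n]$ per site.

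By Eqs.~\eqref{eq:cost1}, \eqref{eq:cost2} and dominated convergence, $\sum_d\bar I_m(d)\to G(0)$ as $m\to\infty$. Optimising over $m$ bounds the cost per site by
\begin{equation}
\phi_n\,\nu_n^2\,\big[G(0)+\delta(\rho_n)\big].
\label{eq:nuclcost}
\end{equation}
Here $\delta$ is bounded, non-decreasing and independent of $R$, and $\delta(\rho)\to0$ as $\rho\to0$.

For a large integer $M$, the protocol has three stages.

(i) Make $M$ nucleation steps with $\nu=1/(RM^2)$. By Eq.~\eqref{eq:nuclcost}, they cost at most $[G(0)+o(1)]/(R^2M^3)$.

(ii) For $k=M,M-1,\dots,2$, make four growth steps followed by one nucleation step with $\nu=1/[Rk(k-1)]$. The growth steps of cycle $k$ have $\rho=1/(Rk)$. After them, Eq.~\eqref{eq:avrami} gives
\begin{equation}
\phi\le\exp\Big(-\sum_{j=k}^M\frac4j\Big)\le\Big(\frac kM\Big)^4.
\end{equation}
The stage therefore costs at most
\begin{equation}
\sum_{k=2}^M\frac{k^2\,[G(0)+\delta(1/k)]}{R^2M^4(k-1)^2}=\frac{G(0)+o(1)}{R^2M^3}.
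\end{equation}

(iii) Now $\rho=1/R$ and $\phi\le(2/M)^4$. After $\lceil4\ln R\rceil$ further growth steps $\phi\le16/(RM)^4$, and after one more the same bound holds for $E(R)$. The fraction of sites in gaps longer than $R$ is then at most $R\,E(R)$. Clear all other gaps with $\lceil\log_2(R+1)\rceil$ bisection steps, and reveal what remains in the last step. This costs at most $C/(R^3M^4)$.

The protocol takes $6M+O(1+\ln R)$ steps and has $b\le[2G(0)+o(1)]/(R^2M^3)$, uniformly in $R$. Take the largest $M$ that fits into $N$ steps, and insert idle steps if necessary. If $\ln R=o(N)$, then $M\simeq N/6$, and $2\times6^3=432$ gives the upper bound in Eq.~\eqref{eq:main}.

\subsection{Minimum error}

The exponent three has a short explanation. Fronts travel at most $RN$ sites, so nuclei are needed at a density of order $1/(RN)$. Spreading them over $N$ steps produces collisions at a density of order $N(RN^2)^{-2}$.

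To make this precise, fix two adjacent sites. Suppose that none of the $2RN+2\le4RN$ sites within distance $RN$ of them is marked before step $n$. By induction on $t\le n$, all sites within distance $R(N-t)$ of the pair are masked before step $t$. Both sites thus have fully masked views in step $n$, and they collide with probability $\nu_n^2$.

Let $n_0$ be the first $n$ with $\rho_n>1/(8RN)$. We have $n_0\le N$, since $\nu_{N-1}=1$. For $n<n_0$, the supposition above holds with probability at least $1-4RN\rho_n\ge\frac12$. Hence
\begin{equation}
b\ge\frac{\iota(1)}2\sum_{n<n_0}\nu_n^2\ge\frac{\iota(1)\,\rho_{n_0}^2}{2N},
\end{equation}
which proves Eq.~\eqref{eq:allRN}.

The sharp lower bound is derived in Appendix~\ref{app:lower}. It rests on two further restrictions. Fronts moving in opposite directions collide with each other, and moving fronts collide with new nuclei. At the level $N^{-3}$, a rule must therefore divide its steps between nucleation and one-sided growth. With $N_1$ steps of the first kind and $N_2$ of the second, the error is asymptotically at least $64\,G(0)/(R^2N_1N_2^2)$. This is smallest for $N_1=N/3$, as in the protocol.

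\paragraph*{Correlated selection.}
The exponent does not depend on sites being selected independently. Suppose each decision is a common function of the view and of fresh i.i.d.\ labels on the sites of that view, as when local maxima of a random priority are selected. Call a site marked if the labels would select it under a fully masked view. The union bound still applies, and sites $2R+1$ apart are marked independently. If both fire within one gap, the interval they span contains a collision. Applying the argument above to disjoint intervals gives $b\ge c_R/N^3$ with $c_R>0$.

\paragraph*{English text.}
For the smoothed character bigram model of~\cite{Baule2026}, $G(0)=0.60$ and $\Lambda^2=0.498$. There the geodesic improves on the uniform schedule by $0.3\%$. The leading term of Eq.~\eqref{eq:main} is about $520/(RN)^2$ times that of Eq.~\eqref{eq:geo}. For $R=1$ and $N=512$, the two leading terms differ by a factor of about $500$.

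\section{Confidence rules}\label{sec:conf}

We now remove the restriction on the range and turn to the Ising chain. A masked site with boundary tokens $a,c$ at distances $l,r$ has a conditional mean of modulus
\begin{equation}
\mu=\frac{|a\lambda^l+c\lambda^r|}{1+ac\,\lambda^{l+r}}.
\label{eq:mu}
\end{equation}
The usual confidence scores (largest probability, margin and negative entropy) are increasing functions of $\mu$. A \emph{confidence rule} is an acceptance rule with $q_{n,i}=\psi_n(\mu_i)$, where $\psi_n$ is non-decreasing and may depend on $L$ and on the whole history.

Fixed thresholds generically fall under Result~1. Indeed, $\mu$ differs from $\lambda^{\min(l,r)}$ by at most $C\lambda^{\max(l,r)}$. Its comparison with a threshold outside $\{0,\lambda,\lambda^2,\dots\}$ is therefore decided by a finite view. If the selection probability depends only on the step and on comparisons with a finite list of such thresholds, chosen independently of $N$, then $b$ is at least of order $1/N$. A threshold tuned to $N$ can do better, but only by one power.

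\paragraph*{Result 3.}
\emph{On the Ising chain, the infimum $b_{\rm conf}(N)$ of $b$ over all confidence rules satisfies, for $N\ge2$,}
\begin{equation}
\frac{\iota(2)}{46\,N^2}\le b_{\rm conf}(N)\le C\,\frac{\ln^2N}{N^2}.
\label{eq:conf}
\end{equation}

The upper bound is derived in Appendix~\ref{app:conf}. Two approaching fronts of opposite sign lower each other's confidence slightly. A threshold just below $\lambda$ detects this and stops them while they are still far apart.

For the lower bound, call a gap \emph{long} if it has at least two sites. A long gap is \emph{terminal} if the current step leaves no long gap inside it. Let $\Gamma$ be the number of terminal gaps in a history, and $Z$ the number of collisions of width at most two. Then $B\ge\iota(2)\langle Z\rangle$. Terminal gaps are disjoint, and every long gap contains one. Hence at most $\Gamma$ long gaps are present at any time.

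\paragraph*{Many gaps must be opened.}
No two sites revealed in gaps of length one are adjacent, so at least $(L-1)/2$ sites are revealed in long gaps. Consider the sites selected in one step. Charge the leftmost one in each long gap to that gap. Every other one is the right member of a collision, which either has width at most two or encloses a new long gap. Summing over the steps gives
\begin{equation}
\tfrac12(L-1)\le2N\Gamma+Z.
\label{eq:open}
\end{equation}

\paragraph*{Closing a gap is costly.}
A terminal gap with two or more selected sites contributes to $Z$. One with a single selected site has length two or three. At most two terminal gaps touch an end of the sequence. Thus $\Gamma\le\Gamma_1+Z+2$, where $\Gamma_1$ counts the terminal gaps of length two or three that lie between two tokens.

Call each step spent by any gap of length two or three between two tokens a \emph{trial}. There are at most $N\Gamma$ trials. By Eq.~\eqref{eq:mu}, the two edge sites of a trial have equal confidence, and hence a common selection probability $q$. A middle site has lower confidence, because its $\mu$ vanishes for $a\ne c$, while $2\lambda^2<\lambda+\lambda^3$ for $a=c$.

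Given the past, a trial therefore contributes to $\Gamma_1$ with probability at most $3q$, and to $Z$ with probability at least $q^2$. Since $3q\le1/(2N)+9Nq^2/2$,
\begin{equation}
\langle\Gamma_1\rangle\le\tfrac12\langle\Gamma\rangle+\tfrac92N\langle Z\rangle.
\end{equation}
It follows that $\langle\Gamma\rangle\le(9N+2)\langle Z\rangle+4$. Equation~\eqref{eq:open} then gives $\frac12(L-1)\le23N^2\langle Z\rangle+8N$, which proves the lower bound in Eq.~\eqref{eq:conf}.

\paragraph*{Selecting the most confident sites.}
The lower bound also covers rules that reveal a prescribed number of the most confident sites, with ties broken from the left or uniformly at random. Let $q$ now be the larger of the two edge probabilities. With ties broken from the left, the edges are treated differently in at most one trial per step. With a fraction $q$ of $t$ tied sites chosen at random, two tied edges are both selected with probability $q^2-q(1-q)/(t-1)$, and this affects at most $t/2$ trials. In both cases $\langle Z\rangle\ge\langle\sum_{\rm trials}q^2\rangle-N$. The correction does not depend on $L$ and drops out of $b$.

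\section{Generative perplexity}\label{sec:ce}

The path error concerns histories. For the Ising chain the same laws hold for a property of the output alone, the excess cross-entropy
\begin{equation}
\Delta\CE=-\langle\ln\pd(\vec X)\rangle_Q+\langle\ln\pd(\vec X)\rangle.
\end{equation}
The ratio $\Delta\CE/L$ is the excess log-perplexity studied in~\cite{Baule2026}. Put $\tanh J=\lambda$ and
\begin{equation}
g_d=\frac{d\,\lambda^{d-1}(1-\lambda^2)}{1-\lambda^{2d}}.
\end{equation}

\paragraph*{Result 4.}
\emph{On the Ising chain, Results 1 and 2 hold among blind rules, and Result 3 holds as stated, with $\Delta\CE$ in place of $B$. The constants $\iota(d)$ and $C$ change, and $G(0)$ is replaced by $J\sum_{d\ge1}g_d\lambda^d$.}

Let $F$ be the mean of $-\ln\pd(\vec X)$ under $\pd$, conditioned on the currently revealed tokens. Then $\Delta\CE$ is the mean change of $F$ during parallel generation. Up to a constant, $-\ln\pd(\vec x)=-J\sum_ix_ix_{i+1}$. Between consecutive revealed tokens $v,u$ at distance $d$, the bonds have conditional mean sum
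\begin{equation}
d\,\frac{\lambda+vu\,\lambda^{d-1}}{1+vu\,\lambda^d}=d\,\frac{\lambda-\lambda^{2d-1}}{1-\lambda^{2d}}+g_d\,vu.
\end{equation}
Bonds outside the outermost revealed sites have mean $\lambda$. Up to terms that depend only on positions, $F$ is therefore $-J\sum g_d\,vu$, summed over consecutive revealed tokens.

An exact joint draw of the selected tokens would preserve the mean of $F$. The parallel draw has the same single-site laws, so it alters only the terms belonging to collisions. In each of them it lowers the mean of $vu$ by the covariance of Eq.~\eqref{eq:pair}. Evaluating this covariance gives
\begin{equation}
\Delta\CE=\Big\langle\sum_{\text{collisions}}\!Jg_d\lambda^d\,\frac{(1-\lambda^{2l})(1-\lambda^{2r})}{(1+ac\,\lambda^{l+d+r})^2}\Big\rangle_Q.
\end{equation}

This new cost satisfies Eqs.~\eqref{eq:cost1} and~\eqref{eq:cost2}, with $Jg_d\lambda^d$ in place of $I(d)$. For a blind rule the reveal steps have the same law under $Q$ and $P$, so the proofs of Results 1 and 2 apply unchanged. The lower bound of Result~3 uses only the selection probabilities. Its upper bound also uses that two new tokens differ with probability bounded away from zero, which holds under $Q$ as well. This proves Result~4.

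\section{Conclusion}

For positive Markov data with non-zero correlation length, an acceptance function of fixed range can replace the geodesic error $\Lambda^2/N$ by $432\,G(0)/(R^2N^3)$, and asymptotically by nothing smaller. Only the value of the metric at $p=0$ survives, because the optimal protocol makes almost all of its errors between sparse nuclei. On reversible data the gain in exponent requires a preferred direction, although the data have none. On the Ising chain, confidence rules stop at the exponent two: they must open many gaps, and they cannot tell the two edges of a gap apart.

Whether the factor $\ln^2N$ in Eq.~\eqref{eq:conf} is needed remains open. The bounds concern the path error and, for the Ising chain, the perplexity. The relative entropy between the output distributions can be smaller than $B$. Samplers that remask tokens, or inspect a drawn token before accepting it, are not covered.

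\appendix

\section{Derivation of the lower bound in Eq.~(\ref{eq:main})}\label{app:lower}

Fix $R$. It suffices to consider a sequence of rules with $N\to\infty$ and $b=O(N^{-3})$. Fix $0<\eta<1$, and let $n_*\le N$ be the first $n$ with $\phi_n<\eta^4$. Implied constants below may depend on $T$, $R$, $\eta$ and the bound on $N^3b$. We write $x_+=\max(x,0)$.

\paragraph*{Step 1: nucleation is slow.}
Take a window of width $2R+2$. If $\tau,\tau'\ge n$ and both middle sites are first marked in step $n$, they collide. By Eq.~\eqref{eq:fact},
\begin{equation}
b\ge\kappa\,\iota(1)\sum_n\phi_n\,(1-2\rho_n)_+\,\nu_n^2.
\end{equation}
If $1\le n\le n_*$ and $\rho_{n-1}\le\frac14$, this gives $\sum_{t<n}\nu_t^2\le2b/[\kappa\,\iota(1)\eta^4]$. The Cauchy--Schwarz inequality then gives $\rho_n=O(1/N)$ uniformly in $n$, which is below $\frac14$ for large $N$. By induction and Eq.~\eqref{eq:speed},
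\begin{equation}
\rho_{n_*}=O(1/N),\qquad \max_{n<n_*}\hat h_n=O(1/N),
\label{eq:slow}
\end{equation}
where $\hat h_n=\max(h_n,h_n')$. All sums over steps are from now on restricted to $n<n_*$.

\paragraph*{Step 2: the cost of nucleation.}
Fix $\varepsilon>0$ and an integer $D$. Choose $m\ge R$ so large that $\kappa_w\ge1-\varepsilon$ for $w\ge2m$, and that a collision of width $d\le D$ with $l,r>m$ costs at least $(1-\varepsilon)I(d)$.

Surround a pair at distance $d\le D$ by $m$ sites on each side. The pair and the sites between them are middle sites of this window. Consider the event that the window is empty before step $n$, both sites of the pair fire, and no site between them does. By Eqs.~\eqref{eq:fact} and~\eqref{eq:slow}, its probability is at least $(1-\varepsilon)(1-o(1))\phi_n\nu_n^2$. Summing over pairs and steps gives
\begin{equation}
b\ge(1-\varepsilon)^2(1-o(1))\sum_{d\le D}I(d)\sum_n\phi_n\nu_n^2.
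\label{eq:NN}
\end{equation}

\paragraph*{Step 3: nucleation and growth separate.}
Since $\P(\tau=n)\P(\tau'=n)=\phi_nh_nh_n'$, Eq.~\eqref{eq:FF} gives $\sum_nh_nh_n'=O(N^{-3})$. Hence
\begin{equation}
\sum_n\min(h_n,h_n')\le\Big(N\sum_nh_nh_n'\Big)^{1/2}=O(1/N).
\label{eq:oneside}
\end{equation}

Next, tile the line with windows of width $2R+1$. Such a window contains a collision if $\tau=n$, $\tau'\ge n$, and its middle site is first marked in step $n$. Therefore
\begin{equation}
b\ge\frac{\kappa\,\iota(2R)}{2R+1}\sum_n\phi_n\,(1-\rho_n)_+\,\nu_nh_n.
\end{equation}
The same holds with $h_n'$, so $\sum_n\nu_n\hat h_n=O(N^{-3})$.

Let $\mathcal G$ be the set of steps $n<n_*$ with $\hat h_n>N^{-3/2}$, and let $\mathcal S$ contain the other steps $n<n_*$. Put $N_1=|\mathcal S|$ and $N_2=|\mathcal G|$. Then $N_1+N_2\le N$, and
\begin{equation}
\sum_{n\in\mathcal G}\nu_n=O(N^{-3/2}),\qquad\sum_{n\in\mathcal S}\hat h_n\le N^{-1/2}.
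\label{eq:separate}
\end{equation}

\paragraph*{Step 4: the growth steps must fill the line.}
By the definition of $n_*$ and Eq.~\eqref{eq:slow},
\begin{align}
1-\eta&\le\sum_n\big(\phi_n^{1/4}-\phi_{n+1}^{1/4}\big)\nonumber\\
&=\big(\tfrac14+O(1/N)\big)\sum_n\phi_n^{1/4}(h_n+h_n').
\end{align}
With Eqs.~\eqref{eq:oneside} and~\eqref{eq:separate}, this becomes
\begin{equation}
\sum_{n\in\mathcal G}\phi_n^{1/4}\,\hat h_n\ge4(1-\eta)-o(1).
\label{eq:fill}
\end{equation}
In particular, $N_2\ge1$ for large $N$.

\paragraph*{Step 5: growth requires nuclei.}
We have $\nu_n=\rho_{n+1}-\rho_n$ and $\sqrt{\phi_n}-\sqrt{\phi_{n+1}}\ge\frac12\sqrt{\phi_n}\,\hat h_n$. Sum by parts and drop the non-negative boundary term $\rho_{n_*}\sqrt{\phi_{n_*}}$. The speed limit~\eqref{eq:speed}, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:fill} then give
\begin{align}
\sum_n\sqrt{\phi_n}\,\nu_n&\ge\sum_n\rho_{n+1}\big(\sqrt{\phi_n}-\sqrt{\phi_{n+1}}\big)\nonumber\\
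&\ge\frac1{2R}\sum_{n\in\mathcal G}\sqrt{\phi_n}\,\hat h_n^2\nonumber\\
&\ge\frac{8(1-\eta)^2-o(1)}{RN_2}.
\end{align}
By Eq.~\eqref{eq:separate}, the steps of $\mathcal G$ contribute only $O(N^{-3/2})=o(1/N_2)$ to the left-hand side. The bound thus holds for the sum over $\mathcal S$ alone, and $N_1\ge1$. A second use of the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_n\phi_n\nu_n^2\ge\frac{64(1-\eta)^4-o(1)}{R^2N_1N_2^2}.
\end{equation}

Finally, $N_1N_2^2\le4N^3/27$. Inserting these bounds into Eq.~\eqref{eq:NN} yields
\begin{equation}
\liminf R^2N^3b\ge432\,(1-\varepsilon)^2(1-\eta)^4\sum_{d\le D}I(d).
\end{equation}
Letting $\varepsilon,\eta\to0$ and $D\to\infty$ completes the proof.

\section{Derivation of the upper bound in Eq.~(\ref{eq:conf})}\label{app:conf}

Since $b\le C$ for every rule, we may take $N$ large. Put $\rho=(\ln N)/N$ and $M=\lfloor(N-1)/2\rfloor$. By Eq.~\eqref{eq:mu}, the edge sites of a gap of length $\ell$ with unequal boundaries have confidence
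\begin{equation}
\mu_-(\ell)=\frac{\lambda-\lambda^\ell}{1-\lambda^{\ell+1}},
\end{equation}
which increases strictly to $\lambda$. With equal boundaries their confidence exceeds $\lambda$.

The rule first selects every site with probability $\rho$. In each of the next $M$ steps it selects exactly the sites with $\mu>\mu_-(\ell_0)$, where $\ell_0$ is of order $\ln N$ and is fixed below. It then gives every remaining site an independent uniform reveal step among the last $N-1-M\ge M$ steps. All these steps are those of a confidence rule.

\paragraph*{Step 1: nucleation.}
The first step costs at most $C\rho^2$ per site. It leaves gaps of length $\ell$ at density $\rho^2(1-\rho)^\ell$. The end gaps have mean length at most $1/\rho$ and do not affect $b$.

\paragraph*{Step 2: the fronts stop.}
A site that is not at the edge of its gap has $\mu\le(\lambda^2+\lambda^{\ell-1})/(1-\lambda^{\ell+1})$. Choose $\ell_1\ge4$, depending only on $\lambda$, so that this is at most $(\lambda+\lambda^2)/2$ for $\ell\ge\ell_1$. For large $N$ we have $\ell_0\ge\ell_1$, and the threshold exceeds $(\lambda+\lambda^2)/2$.

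During the threshold steps, a gap of length $\ell\ge\ell_1$ therefore behaves in one of two ways. If $\ell\le\ell_0$ and its boundaries differ, it stays frozen. Otherwise it loses exactly its two edge sites, at a cost of at most $C\theta^\ell$. By Eqs.~\eqref{eq:K} and~\eqref{eq:pair}, the new boundaries differ with probability at least some $\beta\in(0,1)$ that depends only on $\lambda$, whatever the past. Once a gap has a length $j<\ell_1$, its entire further cost is at most $C\ell_1$, which we absorb into the bound $C\theta^j$.

Take a gap of initial length $\ell$, and put $m=\min(\ell,\ell_0)$. To shrink to length $j$ it must escape freezing at least $(m-j-3)/2$ times. Its mean cost during the threshold steps is thus at most
\begin{equation}
C\sum_{j\ge0}\theta^j\,(1-\beta)^{(m-j)_+/2}\le C\zeta^m,
\end{equation}
for any fixed $\zeta$ with $\max(\theta,\sqrt{1-\beta})<\zeta<1$. We now set $\ell_0=\lceil\ln N/|\ln\zeta|\rceil$. Summing over the gaps, these steps cost at most
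\begin{equation}
C\sum_\ell\rho^2(1-\rho)^\ell\big(\zeta^\ell+\zeta^{\ell_0}\big)\le C\big(\rho^2+\rho/N\big)
\end{equation}
per site.

\paragraph*{Step 3: few sites remain.}
After the threshold steps, a gap of initial length $\ell$ retains at most $\ell_0+(\ell-2M)_+$ masked sites. The masked fraction is therefore at most
\begin{equation}
\rho\ell_0+(1-\rho)^{2M+1}\le\rho\ell_0+2/N.
\end{equation}
Two remaining sites share a step with probability at most $1/M$. By Eq.~\eqref{eq:cost1}, the final steps cost at most $C/M$ per remaining site. Adding the three contributions gives
\begin{equation}
b\le C\Big(\rho^2+\frac{\rho\ell_0}{N}+\frac1{N^2}\Big)\le C\,\frac{\ln^2N}{N^2}.
\end{equation}

\end{document}
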